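# The Value of Knowing the Horizon in the Random-order Two-level Ski-rental Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-level ski-rental problem, demands for $K$ items are served by renting, by buying single items at price $C_s$, or by buying all items together at price $C_c$. With one item, knowing the horizon $T$ removes all uncertainty. We ask what this one number is worth when there are many items and their demands arrive in random order. We show that the optimal randomized competitive ratio is a staircase function of $T$. Let $\Lambda=C_s\ln(C_c/C_s)$, let $C_s$ and $C_c/C_s$ grow, and suppose that $KC_s\ge 2C_c$. If $C_c\Lambda^{L-1}\ll T\ll C_c\Lambda^{L}$, the optimal ratio tends to $1/(1-(1-1/L)^L)$. The steps are therefore $1,\ 4/3,\ 27/19,\dots$, with limit $e/(e-1)$. We also determine the steps for every smaller $K$. The logarithm in $\Lambda$ comes from the problem of predicting unseen species. Our algorithm forecasts the cost of items that have not yet appeared, and our lower bound shows that no algorithm can see further. The algorithm also keeps a worst-case guarantee when the horizon is mispredicted and the order is adversarial.

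## 1 Introduction

Many services can be paid for per use, per product, or as a package. A cloud customer, for instance, can pay on demand, reserve one type of machine, or sign a contract that covers every type. Wu, Bao, and Yuan (2021) modeled this choice as the *two-level ski-rental* problem. Zhang et al. (2024) gave a 3-competitive algorithm for it that allows multi-unit demands. They also gave a learning-augmented algorithm that approaches the offline optimum when the total demand of every item is predicted correctly.

Such a prediction consists of $K$ numbers. A user may know only their sum: an organization can anticipate its overall workload without knowing which products will carry it. This sum is the horizon $T$. Against an adversarial order it is of limited use, because the input can be padded with demands for one item. However, demands for different items are often well mixed. The experiments of Zhang et al. (2024), for example, assign demands to items at random or shuffle recorded workloads. This leads to our question:

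> *If demands arrive in random order, how well can a user do who knows only the horizon?*

One might expect a short prefix to reveal the whole instance. The obstacle is the combo purchase. Its value depends on the capped sum $\sum_k\min\{z_k,C_s\}$, where $z_k$ is the total demand of item $k$. Frequent items can force the user to spend a constant fraction of $C_c$ while most of the items that decide this sum are still unseen.

We show that the capped sum can be extrapolated in time by a factor of about $\Lambda=C_s\ln(C_c/C_s)$, and no further. The first $o(C_c)$ slots cost almost nothing. The user therefore faces about $\log_\Lambda(T/C_c)$ real decisions, and this number, rounded up, determines the competitive ratio (CR).

Our contributions are as follows.

*First*, we determine the limiting optimal CR on every step of this staircase, for every number of items (Theorem 2.1). If the combo gives a non-vanishing discount, the optimal CR tends to 1 if and only if $T=o(C_cC_s\ln(C_c/C_s))$.

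*Second*, we give a learning-augmented algorithm whose prediction is a single number (Theorem 3.1). With a correct horizon and random order, it is asymptotically within a factor $1+3\theta$ of the best possible CR. It is $(4+2/\theta)$-competitive for every prediction and every order.

*Finally*, we prove the matching lower bound, which holds already for i.i.d. demands from an unknown distribution (Theorem 4.1).

**Related Work.** Karlin et al. (1994) showed that the optimal randomized CR for ski rental with purchase price $L$ is $1/(1-(1-1/L)^L)$. The same numbers appear here, but $L$ counts successive extrapolations and the prices are large. Epstein and Zebedat-Haider (2013) study seasons of fixed length with varying rents, and Hartline, Johnsen, and Shah (2024) treat randomized ski rental with a finite horizon. Purohit, Svitkina, and Kumar (2018) use a predicted horizon for one item.

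For several items, Li et al. (2025) give optimal randomized algorithms for combinatorial ski rental with an unknown horizon. Coester and Turoczy (2026) give nearly exact ratios for the multi-level parking permit problem under adversarial arrivals. Random order is known to help in facility location (Meyerson 2001) and set cover (Gupta, Kehne, and Levin 2021). We know of no earlier random-order analysis of two-level ski rental.

Our statistical tools come from the unseen-species problem. Orlitsky, Suresh, and Wu (2016) showed that a smoothed version of the estimator of Good and Toulmin (1956) extrapolates by a logarithmic factor, and that this range is optimal. Wu and Yang (2019) obtained tight bounds for support-size estimation, using priors with matching moments for the lower bound. Approximating a capped count by exponentials is an idea used in sketching (Cohen 2017). We adapt these tools and prove the versions we need. What is new is their repeated use across time scales inside an online problem, and the exact ratios that result.

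## 2 System Model and Problem Formulation

**System Model.** There are $K$ items and $T$ time-slots. Each slot brings one unit of demand for one item, as in Wu, Bao, and Yuan (2021). A demand that is not yet covered must be served at once in one of three ways.

1. **Rent** costs 1 and covers this demand only.
2. **Single purchase** costs an integer $C_s\ge2$ and covers this item from now on.
3. **Combo purchase** costs $C_c\in(C_s,KC_s)$ and covers all items from now on.

Let $n_k(t)$ be the number of demands for item $k$ in the first $t$ slots, and let $z_k=n_k(T)$. An offline solution either buys the combo or treats each item separately. Its optimal cost is therefore

$$
\mathit{OPT}(z)=\min\{C_c,G\},\qquad G=\sum_{k=1}^K\min\{z_k,C_s\}.
$$

**Problem Formulation.** The algorithm knows $K,C_s,C_c,T$ and may randomize. An adversary fixes $z$ with $\sum_k z_k=T$. The $T$ demands then arrive in uniformly random order.

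**Competitive Ratio.** An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathit{OPT}(z)$ for every such $z$. Let $\mathit{CR}^*$ be the infimum of the achievable values of $c$. Put

$$
N=\frac{C_c}{C_s},\qquad \Lambda=C_s\ln N,\qquad \kappa=\min\Big\{2,\frac KN\Big\}.
$$

Asymptotic statements refer to an arbitrary sequence of parameters with $C_s\to\infty$ and $N\to\infty$, at any relative speed. We write $a\ll b$ for $a=o(b)$.

Define $\omega_1=0$ and

$$
\omega_L=\max_{0\le\gamma\le\kappa-1}\gamma\Big(1-\frac{\gamma}{L-1}\Big)^{L-1}\quad(L\ge2),\qquad
\omega_\infty=\max_{0\le\gamma\le\kappa-1}\gamma e^{-\gamma}.
$$

For finite $L\ge2$, the maximum is attained at $\gamma=\min\{\kappa-1,1-1/L\}$. Let $\rho_L=1/(1-\omega_L)$.

**Theorem 2.1.**

1. *If $C_c\Lambda^{L-1}\ll T\ll C_c\Lambda^L$ for a fixed integer $L\ge1$, then $\mathit{CR}^*=\rho_L+o(1)$.*
2. *If $T\gg C_c\Lambda^L$ for every fixed $L$, then $\mathit{CR}^*=\rho_\infty+o(1)$.*
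3. *If $\liminf\kappa>1$, then $\mathit{CR}^*\to1$ if and only if $T\ll C_c\Lambda$.*

*Proof.* The upper bounds follow from Theorem 3.1, since $\theta$ can be arbitrarily small. The lower bounds follow from Theorem 4.1. For part 2, note that $\rho_L\to\rho_\infty$ uniformly in $\kappa$. For the "only if" in part 3, pass to a subsequence on which $T=\Omega(C_c\Lambda)$. ∎

When $KC_s\ge2C_c$, we have $\omega_L=(1-1/L)^L$, which gives the following values.

| Range of $T/C_c$ | Limit of $\mathit{CR}^*$ |
|---|---|
| $T/C_c\ll\Lambda$ | $1$ |
| $\Lambda\ll T/C_c\ll\Lambda^2$ | $4/3$ |
| $\Lambda^2\ll T/C_c\ll\Lambda^3$ | $27/19$ |
| $\Lambda^3\ll T/C_c\ll\Lambda^4$ | $256/175$ |
| above every power of $\Lambda$ | $e/(e-1)$ |

**Remark 2.1.** The theorem covers all polynomial scalings. If $C_s=\Theta(C_c^{\,b})$ and $T=\Theta(C_c^{\,a})$ with $0<b<1<a$, then part 1 applies with $L=\lceil(a-1)/b\rceil$.

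## 3 Learning-augmented Online Algorithm

In this section the horizon is supplied as a prediction, which may be wrong. The algorithm combines a policy for single purchases, a forecast of that policy's cost, and a rule for the combo purchase. The three lemmas of this section are proved in Appendix A.

### 3.1 The Prediction

The algorithm receives a predicted horizon $\hat T$ and a trust parameter $\theta\in(0,1/2]$. We call it *$\alpha$-consistent* if it is $\alpha$-competitive in random order when $\hat T=T$. We call it *$\beta$-robust* if its cost never exceeds $\beta\cdot\mathit{OPT}$, for any prediction, order, and random choices.

The algorithm draws $\hat T$ independent uniform numbers in $[0,1]$ and gives the $t$-th smallest to the $t$-th demand as its *stamp*. Any further demands get stamp 1. Let $X_k(s)$ count the demands for item $k$ with stamp at most $s$.

If $\hat T=T$ and the order is random, the stamps of the individual demands are independent and uniform. Hence $X_k(s)\sim\mathrm{Bin}(z_k,s)$, independently over $k$. We will compare costs with

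$$
G(v)=\sum_k\min\{vz_k,C_s\},\qquad 0\le v\le1 .
$$

Note that $G(1)=G$.

### 3.2 A Simple Policy Without the Combo

Let $m=\lceil\theta C_s\rceil$ and $\sigma=m/C_s<1$. The *base policy* buys an item at its $m$-th demand if that demand has stamp at most $\sigma$. Otherwise it buys the item at its $2C_s$-th demand. It rents until it buys. Let $A(s)$ be its cost on the demands with stamp at most $s$.

**Lemma 3.1.** *On every input, $A(1)\le(1+1/\theta)G$. In random order with $\hat T=T$,*

$$
\mathbb E A(\sigma v)\le(1+\sigma)G(v)\quad(0\le v\le1),\qquad
\mathbb E A(1)\le\Big(1+\sigma+\frac3{\sqrt m}\Big)G,
$$

*and $\operatorname{Var}A(s)\le3C_s\,\mathbb EA(s)$ for every $s$.*

Single purchases can therefore be made almost optimally for every $T$. The staircase is caused entirely by the combo decision.

### 3.3 Design of the Algorithm

**Forecasts.** The next lemma estimates a future capped count from a present count. Since $h(0)=0$, the estimate uses only items that have appeared.

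**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there is a constant $B(\varepsilon)$ with the following property. For all $s\in(0,1)$ and $\tau\ge1$, there is a function $h$ on the non-negative integers with $h(0)=0$ and $|h|\le e^{B(\varepsilon)\tau}$ such that, for every integer $z\ge0$,*

$$
\big|\mathbb E\,h(\mathrm{Bin}(z,s))-\min\{\tau sz,1\}\big|\le\varepsilon\min\{\tau sz,1\}.
$$

**Rounds.** For finite $L$, set

$$
W=\max\Big\{m,\sqrt{\Lambda\,(\hat T/C_c)^{1/L}}\Big\},\qquad \tau=\frac Wm,\qquad v_j=W^{j-L}\quad(0\le j\le L).
$$

Let $s_j=\sigma v_j$ for $j<L$, and let $s_L=1$. Round 0 contains the demands with stamp at most $s_0$. Round $j\ge1$ contains those with stamp in $(s_{j-1},s_j]$.

Let $h_j$ be the function of Lemma 3.2 for $s=s_{j-1}$. Before round $j\ge1$, the algorithm computes

$$
f_j=\frac1N\sum_k h_j\big(X_k(s_{j-1})\big).
$$

Because $\tau s_{j-1}=v_j/C_s$, this is an estimate of $G(v_j)/C_c$.

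For $L=\infty$, no extrapolation is used. Round 0 is empty, and round $j$ is the $j$-th demand. In this case $f_j$ is the base policy's cost on the first $j$ demands, divided by $(1+\theta)C_c$. It is known before the $j$-th demand is served.

**Combo Probabilities.** Let $x_0=p_0=0$ and $x_j=\min\{\kappa,\max\{x_{j-1},f_j\}\}$. Write $d_j=x_j-x_{j-1}$ and $\Pi_j=\prod_{i=1}^j(1-d_i)$. Define

$$
p_j=\begin{cases}
p_{j-1},& x_{j-1}>\kappa-1,\\
1,& x_{j-1}\le\kappa-1\text{ and }x_j\ge1,\\
\min\{1,(\rho_L-1)(\Pi_j^{-1}-1)\},&\text{otherwise.}
\end{cases}\tag{1}
$$

The last line is the usual multiplicative update for ski rental (Buchbinder and Naor 2009). The first line stops it once the largest possible remaining cost is below the combo price.

**Lemma 3.3.** *Let $0=x_0\le\dots\le x_J\le\kappa$ with $1\le J\le L$. Then the $p_j$ are non-decreasing, and*

$$
p_J+\sum_{j=1}^J(1-p_j)d_j\le\rho_L\min\{1,x_J\}.
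$$

*Moreover, if $\kappa=2$ and $x_j\ge1$, then $p_j=1$.*

**Algorithm Description.** Algorithm 1 follows the base policy until it *commits*. It then runs a threshold rule modeled on RDTSR of Zhang et al. (2024), with indicative cost $\psi(t)=\sum_k\min\{n_k(t),C_s\}$. This rule postpones the combo until the observed demand justifies a $\theta$-fraction of its price.

> **Algorithm 1: Horizon-aware Two-level Ski-rental (HATSR)**
>
> **Input:** $K,C_s,C_c,\hat T,\theta,L,\varepsilon$.
>
> 1. Draw the stamps and an independent uniform $U\in(0,1)$.
> 2. Follow the base policy until committing. Commit at the earlier of two moments:
>    - the start of a round $j\ge1$ with $p_j\ge U$;
>    - just before a demand that would raise the base policy's cost above $4C_c$.
> 3. After committing, buy the combo in the first slot $t$ with $\psi(t)\ge\theta C_c$. Until then, serve an uncovered demand for item $k$ by a single purchase if $n_k(t)\ge C_s$, and by renting otherwise.

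### 3.4 Analysis of the Algorithm

**Theorem 3.1.** *Fix $\theta\in(0,1/2]$ and $L\in\{1,2,\dots\}\cup\{\infty\}$. HATSR is $(4+2/\theta)$-robust. If $L=\infty$, or if $T\ll C_c\Lambda^L$ and $\varepsilon\to0$ sufficiently slowly, then HATSR is $\big((1+3\theta)\rho_L+o(1)\big)$-consistent.*

*Proof sketch.* The full proof is in Appendix B. The choice of $W$ has two effects. It makes round 0 cost $o(C_c)$, and it gives $\tau=o(\ln N)$, so that the forecasts concentrate. The $x_j$ then track the normalized cost of the base policy, and Lemma 3.3 applies. Instances with a small optimum are treated separately, because additive errors are not acceptable there. ∎

**Remark 3.1.** LADTSR of Zhang et al. (2024) is $(1+\theta+\theta^2)$-consistent and $(1+\theta^{-1}+\theta^{-3})$-robust, using $K$ predicted numbers. For $T\ll C_c\Lambda$, HATSR is $(1+3\theta+o(1))$-consistent and $O(1/\theta)$-robust, using one. The guarantees are not directly comparable, since HATSR is randomized and its consistency needs random order.

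## 4 Lower Bound

We now show that no algorithm does better on any step.

**Theorem 4.1.**

1. *If $T\gg C_c\Lambda^{L-1}$ for a fixed integer $L\ge1$, then $\mathit{CR}^*\ge\rho_L-o(1)$.*
2. *If $T=\Omega(C_c\Lambda)$ and $\liminf\kappa>1$, then $\liminf\mathit{CR}^*>1$.*

*Proof sketch.* The full proof is in Appendix C. We split the items into $L$ blocks, whose demand rates fall by a factor $\Theta(\Lambda)$ from one block to the next. The first $H$ blocks are *on* and the others are *off*, where $H$ is unknown. In an on-block almost every item eventually costs $C_s$. In an off-block almost every item has no demand, and a few have a great deal.

The rates in the two kinds of block have the same first $\Theta(\ln N)$ moments. As a result, the user must pay for block $j$ before learning anything about block $j+1$. This yields $L$ linear inequalities in the probabilities of having bought the combo, which together force the ratio $\rho_L$. ∎

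**Remark 4.1.** The hard inputs are mixtures of i.i.d. sequences. Theorem 2.1 therefore also holds for i.i.d. demands from an unknown distribution, with $\mathbb E\,\mathit{OPT}$ as the benchmark.

**Remark 4.2.** Both the horizon and the random order are needed. If the horizon is unknown, inputs with one item give the classical bound $e/(e-1)-o(1)$.

Suppose instead that $T\ge2C_c$ is known but the order is adversarial. Present the first $H$ blocks of Appendix C one after another, with $C_s$ demands per item, and pad with the filler item. Let $T_j$ be the end of block $j$. Steps 3 and 4 of that proof then give $\rho_L-o(1)$ for every $L$, and hence $\rho_\infty-o(1)$.

## 5 Conclusion

We determined what the horizon is worth in the two-level ski-rental problem with random arrivals. It suffices for near-optimal single purchases. For the combo purchase, each factor of $C_s\ln(C_c/C_s)$ in the horizon adds one round of uncertainty and raises the optimal ratio by one step.

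The consistency guarantee and the lower bound are asymptotic and concern unit demands. We have not optimized the constants or evaluated the algorithm empirically. It remains open to determine the ratio in the transition windows $T=\Theta(C_c\Lambda^L)$, for bounded $C_s$, and for deterministic algorithms.

## Appendix A: Preliminary Results

### A.1 Proof of Lemma 3.1

Consider one item with total demand $z$. If it is bought at its $m$-th demand, its cost is at most $m+C_s\le(1+1/\theta)\min\{z,C_s\}$. Otherwise its cost is at most $3\min\{z,C_s\}$, and $3\le1+1/\theta$. This proves the first claim.

In random order with $\hat T=T$, the costs of different items are independent and lie in $[0,3C_s]$. This proves the variance bound.

For $s=\sigma v\le\sigma$, the item's cost up to stamp $s$ is at most $\min\{X(s),m\}+C_s\mathbf 1\{X(s)\ge m\}$. By Markov's inequality, its mean is at most

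$$
\min\{sz,m\}+C_s\min\{sz/m,1\}=(1+\sigma)\min\{vz,C_s\}.
$$

It remains to bound the item's total cost. Let $X=X(\sigma)$.

**Case A): $z\le C_s$.** Put $d=C_s-z$ and $P=\Pr(X\ge m)$. The mean cost is at most $z+(m+d)P$. Markov's inequality gives $P\le z/C_s$, so $mP\le\sigma z$. Since $m-\mathbb EX=\sigma d$, Chebyshev's inequality gives $d^2P\le z/\sigma$. Multiplying this by $P\le z/C_s$ gives $dP\le z/\sqrt m$.

**Case B): $z>C_s$.** Put $d=\min\{z-C_s,C_s\}$. The cost is at most $C_s+m$ if $X\ge m$, and at most $C_s+2d$ otherwise. The variable $X$ stochastically dominates $\mathrm{Bin}(C_s+d,\sigma)$, which has mean $m+\sigma d$ and mean absolute deviation at most $\sqrt{2m}$. Hence

$$
2d\Pr(X<m)\le 2\sqrt{2m}/\sigma\le3C_s/\sqrt m .
$$

In both cases the mean cost is at most $(1+\sigma+3/\sqrt m)\min\{z,C_s\}$. Summing over the items completes the proof. ∎

### A.2 Proof of Lemma 3.2

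Let $X\sim\mathrm{Bin}(z,s)$. The case $z=0$ follows from $h(0)=0$, so assume $z\ge1$. We use the classical bound on Laguerre polynomials (Abramowitz and Stegun 1964, 22.14.12):

$$
\Big|\sum_{\ell=0}^n\binom n\ell\frac{(-x)^\ell}{\ell!}\Big|\le e^{x/2}\qquad(x\ge0,\ n\ge0).\tag{2}
$$

**Step 1): Exponentials.** Fix $y\in(0,1)$ and $r>0$, and put $u=(1-y)/s$. We construct $h_y$ with $h_y(0)=0$ and

$$
|h_y|\le1+e^{ru},\qquad |\mathbb Eh_y(X)-(1-y^z)|\le e^{-r/2}(1-y^z).\tag{3}
$$

If $u\le1$, take $h_y(n)=1-(1-u)^n$. It is unbiased, since $\mathbb E(1-u)^X=(1-su)^z=y^z$.

If $u>1$, we use the Poisson smoothing of Orlitsky, Suresh, and Wu (2016). Let $M\sim\mathrm{Poisson}(r)$ and

$$
h_y(n)=1-(1-u)^n\Pr(M\ge n).
$$

The first bound in (3) holds because $u^n\Pr(M\ge n)\le\mathbb Eu^M\le e^{ru}$.

For the second bound, put $q=1-s$ and $b=(q-y)/q\in(0,1)$. Then $y^z=q^z(1-b)^z$, and

$$
\mathbb E\big[(1-u)^X\mathbf 1\{X\le\ell\}\big]=q^z\sum_{n\le\ell}\binom zn(-b)^n .
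$$

Taylor's formula with integral remainder gives

$$
(1-b)^z-\sum_{n\le\ell}\binom zn(-b)^n
=-\int_0^b z(1-w)^{z-1}\binom{z-1}{\ell}\Big(-\frac{b-w}{1-w}\Big)^{\ell}dw .
$$

Average over $\ell=M$ and apply (2) with $x=r(b-w)/(1-w)\le r$. The absolute bias is at most

$$
q^ze^{-r/2}\int_0^bz(1-w)^{z-1}dw=e^{-r/2}(q^z-y^z)\le e^{-r/2}(1-y^z).
$$

**Step 2): The cap.** The function $y\mapsto\min\{-\ln y,1\}/(1-y)$ extends continuously to $[0,1]$. Choose a polynomial $Q$ within $\varepsilon/2$ of it, and write $(1-y)Q(y)=\sum_{i=1}^I\beta_i(1-y^i)$. Since $1-e^{-w}\le\min\{w,1\}$,

$$
\Big|\min\{w,1\}-\sum_i\beta_i(1-e^{-iw})\Big|\le\frac\varepsilon2\min\{w,1\}\qquad(w\ge0).
$$

Choose $r$ with $e^{-r/2}\sum_ii|\beta_i|\le\varepsilon/2$. Set $y_i=e^{-i\tau s}$ and $h=\sum_i\beta_ih_{y_i}$.

For $w=\tau sz$ we have $1-y_i^z=1-e^{-iw}\le i\min\{w,1\}$, so (3) gives the required bias. Also $(1-y_i)/s\le I\tau$, so $|h|\le(1+e^{rI\tau})\sum_i|\beta_i|$. The numbers $I$, $r$ and $\beta_i$ depend only on $\varepsilon$, and $\tau\ge1$. Hence $|h|\le e^{B(\varepsilon)\tau}$ for a suitable $B(\varepsilon)$. ∎

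### A.3 Proof of Lemma 3.3

Monotonicity follows directly from (1). If $\kappa=2$, the first round with $x_j\ge1$ falls under the second line of (1), which proves the last claim.

Write $\rho=\rho_L$, so that $\rho-1=\rho\,\omega_L$. Consider at most $L-1$ non-negative numbers $e_i$ with sum $\gamma\le\kappa-1$. By the AM–GM inequality, or by $1-x\le e^{-x}$ when $L=\infty$,

$$
\gamma\prod_i(1-e_i)\le\omega_L.\tag{4}
$$

Let $V_j=p_j+\sum_{i\le j}(1-p_i)d_i$. While $x_j<1$, put $\tilde p_j=(\rho-1)(\Pi_j^{-1}-1)$. A direct calculation gives

$$
\tilde p_j-\tilde p_{j-1}+(1-\tilde p_j)d_j=\rho d_j,\qquad 1-\tilde p_j=\rho-\frac{\rho-1}{\Pi_j}.\tag{5}
$$

Let $r\ge1$ be the first round in which $x_r\ge1$, or $\tilde p_r\ge1$, or $x_r>\kappa-1$, or $r=J$. For $j<r$ we have $x_j\le\kappa-1$ and $p_j=\tilde p_j$, and so $V_j=\rho x_j$ by (5).

**Case A): $x_r\ge1$.** Then $p_r=1$, and

$$
V_J=V_{r-1}+1-p_{r-1}=\rho+\rho x_{r-1}-\frac{\rho-1}{\Pi_{r-1}}\le\rho .
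$$

The inequality is (4) applied to $d_1,\dots,d_{r-1}$.

**Case B): $x_r<1$, and either $\tilde p_r\ge1$ or $r=J$.** Then $V_J=V_r$. Since $V_r$ increases with $p_r$ and $p_r\le\tilde p_r$, (5) gives $V_J\le\rho x_r\le\rho\min\{1,x_J\}$.

**Case C): $\kappa-1<x_r<1$, $\tilde p_r<1$, and $r<J$.** The probability stays at $\tilde p_r$, so

$$
V_J=\rho x_r+(1-\tilde p_r)(x_J-x_r)\le\rho x_J .
$$

It remains to show $V_J\le\rho$. Put $\gamma=\kappa-1$, $a=\gamma-x_{r-1}\ge0$, and $b=x_r-\gamma>0$. Then $1-d_r\le(1-a)(1-b)$. Applying (4) to the $r\le L-1$ numbers $d_1,\dots,d_{r-1},a$ gives $\gamma\Pi_r\le\omega_L(1-b)$. Using $x_J\le\kappa$, $\kappa-x_r=1-b$, and (5), we obtain

$$
V_J\le\rho\kappa-\frac{(\rho-1)(1-b)}{\Pi_r}\le\rho\kappa-\rho\gamma=\rho .\qquad∎
$$

### A.4 Two Laws with Matching Moments

The lower bound needs priors of the kind used by Wu and Yang (2019). We give an explicit construction.

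**Lemma A.1.** *For every $R\ge4$ and integer $D\ge1$, there are random variables $Y^{\rm on}$ and $Y^{\rm off}$ with values in $[0,6RD^2]$ such that:*

1. *$Y^{\rm on}\ge1$ and $\Pr(Y^{\rm off}>0)\le4/R$;*
2. *their first $D$ moments agree, and their common mean is at most 4.*

*Proof.* For integers $|i|\le D$, let

$$
y_i=1+R(1+4i^2),\qquad b_i=\frac{\binom{2D}{D+i}}{\binom{2D}{D}(1+4i^2)} .
$$

Then $R\le y_i\le6RD^2$ and $\sum_ib_i\le1+\pi^2/12<2$. Since $b_i$ decreases with $|i|$, the alternating sum $S=\sum_i(-1)^ib_i$ is at least $1-2b_1\ge3/5$.

Define the signed measure $\nu=\sum_i(-1)^ib_i\delta_{y_i}-S\delta_1$. For every polynomial $Q$ of degree at most $D$,

$$
\int Q\,d\nu=\frac{R}{\binom{2D}{D}}\sum_{i=-D}^D(-1)^i\binom{2D}{D+i}\frac{Q(y_i)-Q(1)}{y_i-1}=0 .
$$

Indeed, the sum is a finite difference of order $2D$ of a polynomial in $i$ of degree less than $2D$.

Let $\mu^+$ and $\mu^-$ be the positive and negative parts of $\nu(dy)/y$. The mass $Z$ of $\mu^-$ is at least $S\ge3/5$. The mass of $\mu^+$ is at most $2/R<Z$. Give $Y^{\rm on}$ the law $\mu^-/Z$. Give $Y^{\rm off}$ the law $\mu^+/Z$, with the remaining probability placed at 0. Part 1 follows.

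For $1\le\ell\le D$, the $\ell$-th moments differ by $Z^{-1}\int y^{\ell-1}d\nu=0$. The common mean is at most $Z^{-1}\sum_ib_i\le4$. ∎

## Appendix B: Proof of Theorem 3.1

### B.1 Robustness

Before committing, HATSR pays at most

$$
\min\{(1+1/\theta)G,\,4C_c\}\le(2+1/\theta)\mathit{OPT}.
$$

Let $t$ be the last slot served after committing and before any combo purchase, if there is one. The rents and single purchases made after committing cost at most $2\min\{n_k(t),C_s\}$ for item $k$. Their total is therefore at most

$$
2\psi(t)\le2\min\{G,\theta C_c\}\le2\,\mathit{OPT}.\tag{6}
$$

The combo is bought only if $G\ge\theta C_c$, and in that case $C_c\le\mathit{OPT}/\theta$. Adding the three terms gives $(4+2/\theta)\mathit{OPT}$. The same bounds show that the cost never exceeds $6C_c$.

### B.2 Consistency

Let $\hat T=T$, $\rho=\rho_L$, and $g=G/C_c$. Then $\mathit{OPT}=C_c\min\{1,g\}$ and $g\le K/N$. Let $J=L$ if $L$ is finite, and $J=T$ otherwise.

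For the analysis, run the base policy and the forecasts on the whole input, regardless of when HATSR commits. These quantities are independent of $U$. Let $a_j$ be the base policy's cost through round $j$, divided by $C_c$. All error terms below are uniform in $z$.

**Step 1): Concentration.** First let $L$ be finite, and put $g_j=G(v_j)/C_c\le g$. The assumption $T\ll C_c\Lambda^L$ gives $W\ll\Lambda$, and hence $1\le\tau\ll\ln N$. It also gives

$$
g_0\le\frac{T}{C_cW^L}\le\Big(\frac{T}{C_c\Lambda^L}\Big)^{1/2}=o(1).
$$

Let $\varepsilon\to0$ slowly enough that $B(\varepsilon)\tau\le\frac14\ln N$ eventually. By Lemma 3.2, $|\mathbb Ef_j-g_j|\le\varepsilon g_j$. Since $h_j(0)=0$ and the items are independent,

$$
\operatorname{Var}f_j\le\frac{\sqrt N}{N^2}\sum_k\Pr\big(X_k(s_{j-1})>0\big)\le N^{-3/2}\sum_k\min\{\tau s_{j-1}z_k,1\}=\frac{g_j}{\sqrt N}.
$$

By Lemma 3.1, $\mathbb Ea_j\le(1+\theta+o(1))g_j$, and $\operatorname{Var}a_j\le g_j/\sqrt N$ eventually. By Chebyshev's inequality, each of these variables deviates from its mean by more than $N^{-1/8}(1+g_j)$ with probability at most $N^{-1/4}\min\{1,g\}$.

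Hence there are $\delta=o(1)$ and an event $\mathcal E$, independent of $U$, with

$$
\Pr(\mathcal E^c)=o(1)\cdot\min\{1,g\},\tag{7}
$$

on which

$$
|f_j-g_j|\le\delta(1+g_j)\quad(1\le j\le L),\qquad a_j\le(1+\theta)g_j+\delta(1+g_j)\quad(0\le j\le L).\tag{8}
$$

For $L=\infty$, let $\mathcal E$ be the event $a_J\le(1+\theta)g+\delta(1+g)$. It satisfies (7) by the same argument.

**Step 2): The forecasts track the cost.** We claim that on $\mathcal E$, for some $\eta=o(1)$,

$$
\min\{1,x_J\}\le\min\{1,g\}+\eta,\tag{9}
$$

$$
a_j\le(1+\theta)x_j+\eta\qquad\text{whenever }p_j<1.\tag{10}
$$

Inequality (9) is trivial if $g\ge1$. If $g<1$, it holds because every $f_j$ is at most $g+2\delta$.

Inequality (10) holds for $j=0$ because $a_0=o(1)$. For $j\ge1$ there are two cases.

- *Suppose $x_j<\kappa$.* Then $f_j\le x_j<2$. For $L=\infty$, this is already (10). For finite $L$, (8) gives $g_j\le3$ and then $g_j\le x_j+4\delta$, which implies (10).
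- *Suppose $x_j=\kappa$.* Since $p_j<1$, Lemma 3.3 gives $\kappa<2$. Thus $g\le K/N=x_j<2$, and (10) follows from the bound on $a_j$ in $\mathcal E$.

**Step 3): The expected cost.** By (7), the complement of $\mathcal E$ contributes at most $6C_c\Pr(\mathcal E^c)=o(\mathit{OPT})$.

Now fix an outcome in $\mathcal E$. By (10), $a_j\le3+\eta<4$ whenever $p_j<1$. So HATSR can commit only through the condition $p_j\ge U$.

Put $p_{J+1}=1$. The last round served by the base policy is $j$ with probability $w_j=p_{j+1}-p_j$, for $0\le j\le J$. If $w_j>0$, then $p_j<1$, so (10) applies. Summation by parts gives $\sum_jw_jx_j=\sum_{j\ge1}(1-p_j)d_j$.

**Case A): $g\ge\theta$.** By (6), committing adds at most $(1+2\theta)C_c$ to the cost. By (10) and Lemma 3.3, the mean cost over $U$, divided by $C_c$, is at most

$$
\sum_jw_ja_j+(1+2\theta)p_J\le(1+2\theta)\rho\min\{1,x_J\}+\eta .
$$

By (9) and $g\ge\theta$, this is at most $\big((1+2\theta)\rho+o(1)\big)\min\{1,g\}$.

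**Case B): $g<\theta$.** Here $\mathit{OPT}=G$ and the combo is never bought. By (6), the cost is at most $A(1)+2G\cdot\mathbf 1\{\text{commit}\}$. On $\mathcal E$, the probability of committing is at most $p_J\le\rho(\theta+\eta)$, by Lemma 3.3 and (9). Using Lemma 3.1, the expected cost is at most

$$
(1+\theta+2\rho\theta+o(1))\,G\le\big((1+3\theta)\rho+o(1)\big)\mathit{OPT}.
$$

The two cases together prove the theorem. ∎

## Appendix C: Proof of Theorem 4.1

Part 1 is trivial for $L=1$, so fix $L\ge2$. Also fix a constant $R\ge4$. Consider a $c$-competitive algorithm. We may assume $c\le2$, since $\rho_L<2$.

**Step 1): The inputs.** Let $d\in[0,1/2]$ satisfy $(L-1)d\le\kappa-1$; we choose it in Steps 4 and 5. Form blocks $1,\dots,L-1$ with $\lfloor dN\rfloor$ items each and a block $L$ with $\lfloor N\rfloor-1$ items. Add one *filler* item. This uses at most $\kappa N\le\min\{K,2N\}$ items. Set

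$$
D=\lceil2\ln N\rceil,\qquad \Gamma=2200R\Lambda,\qquad T_j=\lfloor T\,\Gamma^{j-L}\rfloor\quad(1\le j\le L).
$$

For $H\in\{1,\dots,L\}$, define a law $\mathbb P_H$ on inputs as follows.

1. Each item $k$ in block $j$ independently receives a weight $Y_k$ from Lemma A.1. The weight is distributed as $Y^{\rm on}$ if $j\le H$, and as $Y^{\rm off}$ otherwise. Put $u_k=2C_sY_k/T_j$.
2. If $\sum_ku_k\le1$, draw $T$ independent demands. Each is for item $k$ with probability $u_k$, and for the filler with the remaining probability.
3. If $\sum_ku_k>1$, all demands are for the filler.

Given the totals $z$, the order is uniformly random. Hence $\mathbb E_H[\text{cost}]\le c\,\mathbb E_H[\mathit{OPT}]$.

In both parts of the theorem we will verify that, eventually,

$$
T_1=\Omega(C_c)\qquad\text{and}\qquad\mathbb E\sum_ku_k\le\tfrac14.\tag{11}
$$

This expectation does not depend on which items are on, because the two laws have the same mean. Under (11), every $u_k$ is $O(\ln^2N/N)$. For any assignment of on and off to the items, Hoeffding's inequality then gives

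$$
\Pr\Big(\sum_ku_k>\tfrac12\Big)\le e^{-\Omega(N/\ln^4N)}\le N^{-2}.\tag{12}
$$

**Step 2): Later blocks are invisible.** We claim that for $j\le H<L$, the laws of the first $T_j$ demands under $\mathbb P_H$ and $\mathbb P_L$ are within total variation distance $4/N$.

Switch the items of blocks $H+1,\dots,L$ from off to on, one at a time. There are at most $2N$ of them, so it suffices to bound the effect of one switch by $2N^{-2}$.

Let $k$ be the switched item, and condition on all other weights. By (12), except with probability $N^{-2}$, the quantity $q=1-\sum_{k'\ne k}u_{k'}$ is at least $1/2$. Then $u_k\le q$ for every value of $Y_k$, so the demands are i.i.d. given the weights.

Merge item $k$ and the filler into one symbol. The merged sequence is independent of $Y_k$. Condition on it, and let $M\le T_j$ be the number of merged symbols in the first $T_j$ slots. Given $Y_k$, the number of these that belong to $k$ is $\mathrm{Bin}(M,v)$, where $v=u_k/q$. Given this number, their positions are uniform. It therefore suffices to compare two binomial mixtures.

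The variable $v$ is a fixed multiple of $Y_k$, so its first $D$ moments are the same before and after the switch. Let $\bar v$ be its largest possible value. Item $k$ lies in a block after $j$, and eventually $T_j/T_{j+1}\le2/\Gamma$ and $D\le3\ln N$. Hence

$$
M\bar v\le\frac{24RD^2C_s\,T_j}{T_{j+1}}\le\frac{48D^2}{2200\ln N}\le\frac{144D}{2200}\le\frac{D}{2e^2}.
$$

Now use the expansion

$$
\Pr(\mathrm{Bin}(M,v)=a)=\sum_{\ell\ge a}(-1)^{\ell-a}\binom M\ell\binom\ell a v^\ell .
$$

The terms with $\ell\le D$ cancel between the two mixtures. Summing over $a$ and using $\ell!\ge(\ell/e)^\ell$, their distance is at most

$$
\sum_{\ell>D}\frac{(2M\bar v)^\ell}{\ell!}\le\sum_{\ell>D}e^{-\ell}\le e^{-D}\le N^{-2}.
$$

This proves the claim.

**Step 3): Cost inequalities.** Let $E_j$ be the event that the algorithm buys the combo within the first $T_j$ slots. Put

$$
q_j=\mathbb P_L(E_j),\qquad S_H=d\sum_{j=1}^H(1-q_j)\quad(0\le H<L).
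$$

By Step 2, $\mathbb P_H(E_j)=q_j+o(1)$ whenever $j\le H$.

If $E_j$ fails, the algorithm spends at least $\Psi_j=\sum_{k\in\text{block }j}\min\{n_k(T_j),C_s\}$ on the items of block $j$. The blocks are disjoint, so

$$
\text{cost}\ge C_c\mathbf 1_{E_H}+\sum_{j\le H}\Psi_j\mathbf 1_{E_j^c}.
$$

Consider an item $k$ in a block $j\le H$. Given weights with $\sum_{k'}u_{k'}\le1$, its count $n_k(T_j)$ is binomial with mean at least $2C_s$. By Chebyshev's inequality, this count is below $C_s$ with probability at most $2/C_s$. So $\Psi_j$ falls short of its largest possible value by $o(C_c)$ in expectation. That value is $(d-o(1))C_c$ for $j<L$, and $(1-o(1))C_c$ for $j=L$.

For $H<L$, an offline solution can buy the filler and every item of positive weight. This gives $\mathbb E_H[\mathit{OPT}]\le(Hd+8/R+1/N)C_c$. For $H=L$, we use $\mathit{OPT}\le C_c$. With $\zeta=16/R+o(1)$, competitiveness therefore implies

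$$
q_H+S_H\le cHd+\zeta\qquad(1\le H<L),\tag{13}
$$

$$
1+S_{L-1}\le c+o(1).\tag{14}
$$

**Step 4): Proof of part 1.** Let $\gamma=\min\{\kappa-1,1-1/L\}$ and $d=\gamma/(L-1)$. Since $T\gg C_c\Lambda^{L-1}$, we have $T_1\gg C_c$ and $\mathbb E\sum_ku_k\le16C_c/T_1=o(1)$. So (11) holds.

Multiply (13) by $d$ and substitute $dq_H=d-S_H+S_{H-1}$. This gives

$$
(1-d)S_H\ge S_{H-1}+(1-\zeta)d-cHd^2 .
$$

Starting from $S_0=0$, induction yields

$$
S_H\ge cHd-(c-1+\zeta)\big((1-d)^{-H}-1\big),
$$

because the right-hand side satisfies the same recurrence with equality.

Insert the case $H=L-1$ into (14), whose error term is eventually at most $\zeta$. We obtain $c\gamma(1-d)^{L-1}\le c-1+\zeta$. Since $\gamma(1-d)^{L-1}=\omega_L$, this says

$$
c\ge(1-\zeta)\rho_L .
$$

The constant $R$ can be arbitrarily large, so part 1 follows.

**Step 5): Proof of part 2.** Take $L=2$ and $R=64$. Since $T=\Omega(C_c\Lambda)$, we have $T_1=\Omega(C_c)$. Moreover,

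$$
\mathbb E\sum_ku_k\le\frac{8dC_c}{T_1}+\frac{8C_c}{T}.
$$

Hence there is a constant $d\in(0,1/8]$ for which both (11) and $d\le\kappa-1$ hold eventually. Inequality (13) gives $q_1\le2d+\frac14+o(1)\le\frac12+o(1)$. Then (14) gives $c\ge1+d/2-o(1)$. ∎
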